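# Sparse linear regression – large-scale CLuP settles on a *strange attractor*

Claude

*Autonomous unpublished manuscript*

**Abstract**

The controlled loosening-up (CLuP) method for sparse regression is run in practice through a simple sign iteration, which was introduced as a contraction. We ask what this iteration converges to. For Gaussian data of any size $m<n$ and almost every start, the iterates either blow up or accumulate on a set whose Hausdorff and box dimensions we compute exactly. Both equal the **Kaplan–Yorke dimension**, which here exceeds $n-m$. Every limiting distribution of the iterates has the same dimension, and their signs have an explicit positive entropy. This proves the Kaplan–Yorke conjecture for a family of fully coupled discontinuous maps in every dimension. The main tool is a dimension theorem for overlapping diagonal self-affine sums driven by an *arbitrary* ergodic process. Finally, for equal-magnitude signals at low noise, we show that the attractor exists and determine the order of its diameter and of its largest deviation from the **ideal ML** estimate.

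**Index Terms: Sparse regression; Large scale CLuP; Subgradient method; Kaplan–Yorke dimension; Self-affine measures.**

## 1 Introduction

We work with the linear regression model
$$y=Ax_{sol}+\sigma v,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and $v\in\mathbb R^m$ have independent standard normal entries, $m<n$, $\sigma>0$, and $x_{sol}$ is a fixed $k$-sparse vector. The usual benchmark is the ideal maximum-likelihood (ML) estimate $\hat x^{(iml)}$, which is least squares on the true support. In the linear regime $m=\alpha n$, $k=\beta n$, its error tends to $\sigma\sqrt{\beta/(\alpha-\beta)}$.

Stojnic [1] proposed to approach this benchmark with CLuP, which minimizes $c_{\ell_1}\|x\|_1-\|x\|_2$ subject to $\|y-Ax\|_2\le r$. Following [2], he turned the stationarity condition into the iteration
$$x_{t+1}=\frac{c_{q,2}\,x_t-\hat c_{\ell_1}\sqrt{\hat c_2}\,r\,\mathrm{sign}(x_t)+\hat\gamma_1\sqrt{\hat c_2}\,A^T(y-Ax_t)}{c_{q,2}-r},\tag{2}$$
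whose parameters are positive constants with $c_{q,2}>r$. This is the large-scale CLuP of [1, Section 2.2]. It is called a contraction there, and it underlies the simulations of that paper.

### 1.1 What does large-scale CLuP converge to?

Set
$$W=\frac{A^TA}{n},\qquad \rho=\frac{c_{q,2}}{c_{q,2}-r},\qquad \eta=\frac{n\hat\gamma_1\sqrt{\hat c_2}}{c_{q,2}-r},\qquad \kappa=\hat c_{\ell_1}\sqrt{\hat c_2}\,(\rho-1).$$
Then (2) reads
$$x_{t+1}=Mx_t+b-\kappa\,\mathrm{sign}(x_t),\qquad M=\rho I-\eta W,\qquad b=\eta A^Ty/n.\tag{3}$$
With $\mu=(\rho-1)/\eta$ and $\lambda=\kappa/\eta$, this is the subgradient method with step $\eta$ for
$$\tfrac1{2n}\|y-Ax\|_2^2+\lambda\|x\|_1-\tfrac\mu2\|x\|_2^2.$$
The matrix $M$ *expands* $\ker A$ by the factor $\rho>1$, so (2) is never a contraction. Yet the simulations in [1] report accurate estimates. We determine what the iterates do instead of converging.

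Let $\ell_1\ge\dots\ge\ell_n$ be the logarithms of the moduli of the eigenvalues of $M$. Let $J$ be the largest index with $\ell_1+\dots+\ell_J\ge0$, and put
$$h=\sum_{i}(\ell_i)_+,\qquad d_{KY}=J+\frac{\ell_1+\dots+\ell_J}{|\ell_{J+1}|}\qquad(d_{KY}=n\text{ if }J=n).\tag{4}$$
Our main result, Theorem 2, says that almost every bounded orbit has entropy $h$ and accumulates on a set of dimension $d_{KY}$. For the simulated parameters of [1], $d_{KY}$ is about $0.55n$.

In optimization, oscillation and stability of subgradient methods are studied in [3, 4], nonconvergence of a related sign iteration in [5], and chaos of gradient descent with large steps in [6]. The chaos in (3) is present at every step size. Its scalar version is familiar from beta-encoders [7]. Two other lines of work are mathematically closer.

The first concerns the conjecture of Kaplan and Yorke [8] that (4) gives the dimension of typical attractors. Formulas of this kind are known for surface diffeomorphisms [9], random maps [10], planar maps with singularities [11], and certain skew products [12, 13]. They can fail at special parameters [14]. The map (3) is deterministic once the data are drawn, is discontinuous, and acts in arbitrary dimension. Its sign process changes with $M$ in a way we cannot describe, which obstructs the usual averaging over parameters.

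The second concerns sums $\sum_j\Lambda^j\varphi(\xi_j)$ with overlaps. On the line, their dimension under exponential separation was found by Hochman [15] for independent digits $\xi_j$, and by Jordan and Rapaport [16] for ergodic digits. For diagonal systems in $\mathbb R^d$, the theorems of Rapaport [17] and Feng [18], and Rapaport's recent solution of the exact overlaps problem [19], concern independent digits. Our Theorem 1 treats every ergodic digit process in every dimension, for a single diagonal $\Lambda$. Its hypotheses do not involve the law of the process, so it applies to the unknown sign process of (3).

Its proof uses limit measures of the kind constructed in [20]. Their translation invariance is obtained by a drift and recurrence argument in the spirit of [21, 22]. Separation is used as in [15], and the induction over coordinates follows [17].

Sections 2.1 and 2.2 code the orbits by their signs and compute the entropy. Sections 2.3 and 2.4 compute the dimension. Section 2.5 relates the attractor to the ideal ML estimate, and Section 2.6 evaluates the formulas.

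## 2 CLuP – long-run dynamics

Throughout, $\|\cdot\|$ is the Euclidean norm, $H$ is Shannon entropy in nats, and $S$ is the left shift on sequences. Until Section 2.5, $m$ and $n$ are fixed and constants may depend on the data. Besides textbook ergodic theory and random matrix theory, we use two known results.

* **Slicing** [23, 2.10.25]. If $B\subset\mathbb R^u\times\mathbb R^{n-u}$ has nonempty slices of Hausdorff dimension at least $a$ above a set of Hausdorff dimension at least $a'$, then $\dim_HB\ge a+a'$.
* **Gordon's theorem** [24]. For a closed set $T$ of unit vectors and $g\sim N(0,I_n)$, with probability at least $1-e^{-t^2/2}$ one has $\min_{z\in T}\|Az\|\ge\sqrt{m-1}-\mathbb E\max_{z\in T}g^Tz-t$.

### 2.1 Large-scale CLuP with generic data

A *trajectory* is a sequence $(x_t,s_t)$ with
$$s_t\in\{\pm1\}^n,\qquad s_{t,j}x_{t,j}\ge0\ \text{ for all }j,\qquad x_{t+1}=Mx_t+b-\kappa s_t.$$
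Either sign is allowed at a zero coordinate, so limits of trajectories are trajectories. A *word* is a finite sequence of sign vectors.

**Lemma 1.** *Almost surely in $(A,y)$:*

*(a) No eigenvalue of $M$ has modulus $0$ or $1$, and those of modulus below $1$ have distinct moduli.*

*(b) There is $C$ such that, for every eigenvalue $\theta$ with $|\theta|<1$ and unit eigenvector $q$, and any two distinct words $s,s'$ of the same length $N$,*
$$\Big|\sum_{l<N}\theta^l\,q^T(s_l-s'_l)\Big|\ge e^{-CN}.$$

*(c) Along any trajectory, each coordinate of $x_t$ vanishes at most $m+1$ times.*

*Proof.* On $\ker A$ the eigenvalue is $\rho$. The other eigenvalues $\theta_1,\dots,\theta_m$ have a joint density. They are independent of their eigenvectors, whose directions are uniform. This gives (a).

For (b), condition on the eigenvectors. Almost surely $s\mapsto q^Ts$ is injective on $\{\pm1\}^n$. The sum then equals $\theta^jf(\theta)$ with $j<N$, where $f$ is one of at most $3^{nN}$ polynomials with uniformly bounded coefficients and $|f(0)|\ge c>0$.

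Fix $R<1$. By Jensen's formula, $f$ has at most $K$ zeros $z_i$ in $|z|\le(1+R)/2$, with $K\ge1$ independent of $f$ and $N$. Dividing them out and applying Harnack's inequality gives $|f(z)|\ge c'\prod_i|z-z_i|$ for $|z|\le R$. Hence $\{\theta\in[-R,R]:|f(\theta)|<e^{-C'N}\}$ has length $O(e^{-C'N/K})$. For $C'>Kn\log3$, Borel–Cantelli gives (b) for almost every $\theta\in[-R,R]$ and all large $N$. Short words can be padded, and $R$ is arbitrary.

For (c), fix times $t_0<\dots<t_{m+1}$ and consider $\det(z^{t_a})$, where $z$ runs through $1,\rho,\theta_1,\dots,\theta_m$. By Descartes' rule of signs, this polynomial in the $\theta_i$ does not vanish when the nodes are distinct and positive. It is therefore almost surely nonzero. So there are $c_a$, depending only on $A$ and the times, with $\sum_ac_a=1$ and $\sum_ac_aM^{t_a}=0$. With $x^*=(I-M)^{-1}b$, every trajectory satisfies
$$\sum_ac_ax_{t_a}=x^*-\kappa\sum_ac_a\sum_{l<t_a}M^{t_a-1-l}s_l.$$
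If coordinate $j$ vanishes at $m+2$ times, then $x^*_j$ lies in a countable set determined by $A$. But $x^*=A^T(AA^T-n\mu I)^{-1}y$, so given $A$ the variable $x_j^*$ is a nondegenerate Gaussian. ∎

From now on we assume (a)–(c). Since $M$ is invertible, almost every $x_0$ has an orbit with no zero coordinates, and that orbit is a trajectory.

Let $\Pi_u,\Pi_s$ be the orthogonal projections onto the expanding and contracting spaces $E_u,E_s$ of $M$, and let $u=\dim E_u\ge n-m$. The sequence $\Pi_sx_t$ is always bounded, and $\|\Pi_ux_{t+1}\|\ge e^{\ell_u}\|\Pi_ux_t\|-C$. Thus an unbounded orbit grows exponentially. For a bounded trajectory, solving the recursion backwards gives
$$\Pi_u(x_t-x^*)=\kappa\sum_{l\ge0}M^{-l-1}\Pi_us_{t+l}.\tag{5}$$
In particular, the signs determine the component of the starting point in $\ker A$.

For a two-sided sign sequence, define the continuous map
$$\pi(s)=x^*+\kappa\sum_{l\ge0}M^{-l-1}\Pi_us_l-\kappa\sum_{l\ge0}M^l\Pi_ss_{-1-l}.\tag{6}$$
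Extend the signs $s$ of a bounded orbit arbitrarily to negative times. Then $x_t-\pi(S^ts)\to0$. Let $\Omega$ and $\Sigma$ be the sets of accumulation points of $x_t$ and $S^ts$. We have $\Omega=\pi(\Sigma)$, and each $s'\in\Sigma$ is the sign sequence of the trajectory $\pi(S^ts')$ in $\Omega$.

A *limit law* is a weak limit point $P$ of $\frac1T\sum_{t<T}\delta_{S^ts}$. Limit laws are shift invariant and supported on $\Sigma$. Their images $\pi_*P$ are exactly the weak limit points of $\frac1T\sum_{t<T}\delta_{x_t}$.

### 2.2 CLuP's entropy

Discontinuities can create entropy beyond that created by expansion [25]. Property (c) prevents this.

**Lemma 2.** *For every compact $\mathcal K$ and $\delta>0$ there is $C$ with the following property. For all $N$ and $z\in E_u$, the trajectories that stay in $\mathcal K$ and satisfy*
$$\|M^N(\Pi_ux_0-z)\|\le1\tag{7}$$
*begin with at most $Ce^{\delta N}$ different words of length $N$.*

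*Proof.* Call a word available at $x$ if some trajectory from $x$ begins with it. By (c), a trajectory involves at most $n(m+1)$ free binary choices. So at most $B=2^{n(m+1)}$ words of any given length are available at a point.

Choose $L$ with $B\le e^{\delta L}$. Each word is available on a closed set. By compactness, there is $\epsilon>0$ such that at most $B$ words of length $L$ are available on any subset of $\mathcal K$ of diameter at most $\epsilon$.

Split the points of $\mathcal K$ satisfying (7) into pieces on which
$$\|M^N\Pi_u(x-x')\|+\|\Pi_s(x-x')\|\le\epsilon.$$
The number of pieces can be bounded independently of $N$ and $z$. If two trajectories start in one piece and share their first $t\le N$ sign vectors, their distance at time $t$ is $\|M^t(x-x')\|\le\epsilon$. Each piece therefore produces at most $B^{\lceil N/L\rceil}$ words. ∎

The set $\Pi_u\mathcal K$ is covered by $O(e^{hN})$ ellipsoids (7). So the signs of a bounded orbit contain at most $e^{hN+o(N)}$ different words of length $N$. In particular, every invariant measure on $\Sigma$ has entropy at most $h$.

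The reverse bound is a standard volume argument. Fix $L$ and $0<\delta<h$. Call a word of length $N$ *poor* if the empirical distribution of its subwords of length $L$ has entropy at most $L(h-\delta)$. By concavity, one of the $L$ ways of cutting a poor word into disjoint $L$-blocks has empirical entropy at most $L(h-\delta)+o(1)$. By the method of types, there are at most $e^{N(h-\delta)+o(N)}$ poor words.

By (5), the first $N$ sign vectors of a bounded orbit confine $\Pi_ux_0$ to a set of volume $O(e^{-hN})$. By Borel–Cantelli, for almost every $x_0$ with a bounded orbit, only finitely many initial words are poor. Taking all $L$ and all rational $\delta$, we find that every limit law has entropy at least $h$. Since entropy is the average of the entropies of the ergodic components, we have proved the following.

**Lemma 3.** *For almost every $x_0$ with a bounded orbit, the sign sequence contains $e^{hN+o(N)}$ different words of length $N$. Moreover, almost every ergodic component of every limit law has entropy $h$.*

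### 2.3 Analytical foundation: sums driven by an ergodic process

The difficult part of (6) is the last sum, because different pasts may give nearly the same point. We study it in a general setting, with notation local to this subsection.

Let $\xi=(\xi_j)_{j\in\mathbb Z}$ be a stationary ergodic process on a finite alphabet $\mathcal A$, with entropy $h$. Let $\varphi:\mathcal A\to\mathbb R^d$ and $\Lambda=\mathrm{diag}(\theta_1,\dots,\theta_d)$. Put $\chi_i=-\log|\theta_i|$ and assume $0<\chi_1<\dots<\chi_d<\infty$. Assume also that, for every $i$ and all distinct $w,w'\in\mathcal A^N$,
$$\Big|\sum_{j<N}\theta_i^j\big(\varphi_i(w_j)-\varphi_i(w_j')\big)\Big|\ge e^{-CN}.\tag{8}$$
We study the law of $X=\sum_{j\ge0}\Lambda^j\varphi(\xi_j)$ given $\xi_{<0}$.

#### Forming the limit measures

If $\xi'$ and $\xi$ agree far enough to the left, put
$$\Delta(\xi',\xi)=\sum_{j\in\mathbb Z}\Lambda^j\big(\varphi(\xi'_j)-\varphi(\xi_j)\big).$$
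Let $\nu^T_\xi$ be the law of $\Delta(\xi',\xi)$ when $\xi'$ is drawn from the process conditioned on $\xi'_{<-T}=\xi_{<-T}$. We use shifts of one fixed version of the conditional law. Then
$$\nu^{T+1}_{S\xi}(B)=\nu^T_\xi(\Lambda B),\qquad \nu^T_{\xi'}(B)=\nu^T_\xi\big(B+\Delta(\xi',\xi)\big)\quad\text{if }\xi'_{<-T}=\xi_{<-T}.\tag{9}$$

Let $G\sim N(0,I_d)$ be independent of $\xi$. The $\sigma$-fields
$$\mathcal F_T=\sigma\Big(\xi_{<-T},\ G+\sum_{j\ge-T}\Lambda^j\varphi(\xi_j)\Big)$$
decrease with $T$. By Bayes' rule, the law of $G$ given $\mathcal F_T$ is that of $G-z$, where $z$ has law proportional to $e^{-\|G-z\|^2/2}\nu^T_\xi(dz)$. By the reverse martingale theorem, these laws converge weakly, almost surely, to the law of $G$ given $\bigcap_T\mathcal F_T$. The support of the limit contains $G$ almost surely.

Fix a typical value of $G$ and remove the Gaussian factor. For almost every $\xi$, suitable multiples of $\nu_\xi^T$ then converge vaguely to a Radon measure $\nu_\xi$ with $0$ in its support. We normalize it by $\int(1-\|z\|)_+\,d\nu_\xi=1$, which makes it measurable in $\xi$. On the full-measure set where this limit exists, (9) gives
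$$\nu_{S\xi}\propto\nu_\xi(\Lambda\,\cdot),\qquad \nu_{\xi'}\propto\nu_\xi\big(\cdot+\Delta(\xi',\xi)\big).\tag{10}$$

#### Masses of boxes

Let $Q=[-a,a]^d$ contain all differences of values of $X$. By Fubini, we can choose $a$ so that almost surely $\nu_\xi$ gives no mass to the boundary of any box $\mathrm{diag}(\theta_i^{k_i})Q$ with $k_i\in\mathbb Z$. For diagonal $D$ put
$$p_\xi(D)=\nu_\xi^0(DQ),\qquad F(D)=-\mathbb E\log p_\xi(D).$$
Write $D'\le D$ if $0<|D'_{ii}|\le|D_{ii}|$ for all $i$. For finite measures $\zeta,\zeta'$ and $D'\le D$,
$$\int\frac{\zeta'(x+DQ)}{\zeta(x+D'Q)}\,\zeta(dx)\le3^d\Big|\frac{\det D}{\det D'}\Big|\,\zeta'(\mathbb R^d).\tag{11}$$
Indeed, exchange the integrals and cover each $x'+DQ$ by at most $3^d|\det D/\det D'|$ translates of $D'Q/2$. On each translate, $1/\zeta(x+D'Q)$ has $\zeta$-integral at most $1$.

We use two consequences:
$$\mathbb E\frac{p_\xi(D)}{p_\xi(D')}\le3^d\Big|\frac{\det D}{\det D'}\Big|\qquad(D'\le D),\tag{12}$$
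$$\mathbb E\frac{p_\xi(\Lambda^ND)}{p_{S^N\xi}(D)\,p_\xi(2\Lambda^N)}\le3^d\qquad(D\le I).\tag{13}$$
For (12), let $\zeta=\zeta'$ be the law of $X$ given $\xi_{<0}$. For (13), let $\zeta$ be the law of $X$ given $\xi_{<N}$. Let $\zeta'$ be its law given $\xi_{<0}$, restricted to $\mathrm{supp}\,\zeta+\Lambda^NQ$. This set contains $X+\Lambda^NDQ$ and lies in $X+2\Lambda^NQ$. Now apply (11) with both matrices equal to $\Lambda^ND$.

By Jensen's inequality, $F$ is finite, changing $a$ changes it by $O(1)$, and
$$F(\Lambda^ND)\ge F(\Lambda^N)+F(D)-d\log18\qquad(D\le I).\tag{14}$$

For $D=\mathrm{diag}(\theta_i^{k_i})\le I$, let $g^T_D(\xi)=\log[\nu_\xi^T(Q)/\nu^T_\xi(DQ)]\ge0$. It converges almost surely to $g_D=\log[\nu_\xi(Q)/\nu_\xi(DQ)]$. By (9),
$$g_D^T(S^T\xi)=\log\frac{p_\xi(\Lambda^T)}{p_\xi(\Lambda^TD)},$$
so (12) gives uniform integrability. With $\omega=\mathbb Eg_\Lambda$ we obtain
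$$F(\Lambda^TD)-F(\Lambda^T)\to\mathbb Eg_D,\qquad F(\Lambda^N)=N\omega+o(N),\qquad \mathbb Eg_{\Lambda^L}=L\omega.\tag{15}$$
Also $-\log p_\xi(\Lambda^N)=\sum_{T<N}g_\Lambda^T(S^T\xi)$. Applying Birkhoff's theorem to $\inf_{T\ge T_0}g^T_\Lambda$ and letting $T_0\to\infty$ gives
$$p_\xi(\Lambda^N)\le e^{-N\omega+o(N)}\quad\text{almost surely}.\tag{16}$$

The next three steps prove
$$\omega\ge\min\{h,\ \chi_1+\dots+\chi_d\}.\tag{17}$$
We use induction on $d$, with $\omega=0$ for $d=0$. We may assume $\omega<h$.

#### Lost entropy produces a displacement

We claim that there is $c>0$ with the following property. For every $L$, two copies of the process can be coupled so that they agree far to the left and on $[-L,L]$, while
$$\mathbb P\big(c\le\|\Delta\|\le1/c\big)\ge c.\tag{18}$$

Let $X_N=\sum_{0\le j<N}\Lambda^j\varphi(\xi_j)$, and let $U$ be independent and uniform on $[0,1)^d$. The grid of level $t$ has $i$th side $2^{-\lfloor t\chi_i/\log2\rfloor}$, which lies in $[|\theta_i|^t,2|\theta_i|^t)$. These grids are nested, with a bounded number of children per cell. Let $\mathcal C_t$ be the cell of level $t$ containing $X_N+U$.

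By (8), there is an integer $K\ge2$ such that $U$ and $\mathcal C_{KN}$ determine $\xi_{[0,N)}$. Put $\mathcal G=\sigma(U,\xi_{<0},\xi_{[N,(K+1)N)})$. By the chain rule,
$$H(\mathcal C_{KN}\mid\mathcal G)=H(\xi_{[0,N)}\mid\mathcal G)\ge(K+1)Nh-H(\xi_{[0,KN)})=Nh-o(N).$$

Next let $\mathcal D$ be the cell of level $N$ containing $X$, and let $\zeta$ be the law of $X$ given $\xi_{<0}$. By Jensen's inequality,
$$H(\mathcal D\mid\xi_{<0})-F(\Lambda^N)\le\mathbb E\log\sum_{\mathcal D'}\zeta(\mathcal D'+\Lambda^NQ)=O(1),$$
where the sum runs over cells of level $N$. Given $U$ and $\mathcal D$, the cell $\mathcal C_{N+L}$ has $O_L(1)$ possible values. Hence
$$H(\mathcal C_{N+L}\mid\mathcal G)\le N\omega+o(N).$$
For large $N$, there is therefore a level $t\in[N+L,KN)$ with
$$H(\mathcal C_{t+1}\mid\mathcal C_t,\mathcal G)\ge\frac{h-\omega}{2K}.$$

Let $\xi'$ be a conditionally independent copy of $\xi$ given $(\mathcal C_t,\mathcal G)$. By Fano's inequality, their cells of level $t+1$ differ with probability at least $2c_1$, where $c_1>0$ does not depend on $L$ or $N$.

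The position of $X_N+U$ within its cell of level $t+1$ is uniform. Except with probability $c_1$, its distance from every face is at least $c_1/(2d)$ times the corresponding side. Thus, with probability at least $c_1$,
$$\frac{c_1|\theta_d|}{2d}\le\|\Lambda^{-t}(X_N'-X_N)\|\le2\sqrt d.$$
For large $N$, the sequences $S^t\xi$ and $S^t\xi'$ agree on $[-L,L]$ and far to the left. Moreover,
$$\Delta(S^t\xi',S^t\xi)=\Lambda^{-t}(X'_N-X_N)+O(|\theta_1|^N).$$
This proves (18).

#### The displacement forces translation invariance

By Lusin's theorem, choose a compact set $\mathcal L$ of probability above $1-c/4$ on which $\xi\mapsto\nu_\xi$ is defined and continuous. Let $\mathcal B_L$ consist of those $\xi\in\mathcal L$ that have a partner $\xi'\in\mathcal L$, agreeing with $\xi$ far to the left and on $[-L,L]$, with $c\le\|\Delta(\xi',\xi)\|\le1/c$. These sets are $\sigma$-compact and decreasing. By (18), their intersection has probability at least $c/2$.

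For $\xi$ in the intersection, the partners converge to $\xi$ as $L\to\infty$. Along a subsequence, the displacements converge to some $z\ne0$. Continuity and (10) give
$$\nu_\xi(\cdot+z)=\tau\,\nu_\xi\qquad\text{for some }\tau\in(0,\infty).$$

By Poincaré recurrence, for almost every such $\xi$ there are $k\to\infty$ with $S^{-k}\xi\in\mathcal L$ and $S^{-k}\xi\to\xi$. By (10),
$$\nu_{S^{-k}\xi}(\cdot+\Lambda^kz)=\tau\,\nu_{S^{-k}\xi}.$$
Since $\Lambda^kz\to0$, passing to the limit gives $\tau=1$.

Let $i$ be the first index with $z_i\ne0$. As the $\chi_j$ are distinct, every point of the $i$th axis is a limit of integer multiples of $\Lambda^kz$. Passing to the limit again, $\nu_\xi$ is invariant under all translations along that axis. This property is shift invariant by (10). By ergodicity, it holds almost surely for one fixed $i$.

#### Closing the induction

Let $D_L$ be $\Lambda^L$ with its $i$th entry replaced by $1$. Translation invariance gives $g_{\Lambda^L}=L\chi_i+g_{D_L}$. By (14) and (15),
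$$L\omega=L\chi_i+\mathbb Eg_{D_L}\ge L\chi_i+F(D_L)-O(1).$$
Now $F(D_L)=L\omega'+o(L)$, where $\omega'$ is the rate of the system with coordinate $i$ deleted. That system also satisfies (8). Hence
$$\omega\ge\chi_i+\min\Big\{h,\sum_{j\ne i}\chi_j\Big\},$$
and (17) follows.

#### From boxes to balls

Let $j$ be maximal with $\chi_1+\dots+\chi_j\le h$, and put
$$d_*=j+\frac{h-\chi_1-\dots-\chi_j}{\chi_{j+1}}\qquad(d_*=d\text{ if }j=d).\tag{19}$$
Let bars refer to the system formed by the first $j$ coordinates. By (16) and (17), $\bar p_\xi(\bar\Lambda^N)\le|\det\bar\Lambda|^Ne^{o(N)}$. Given a positive diagonal $E\le I$, choose an integer $K$ with $\bar\Lambda^K\le E$. Applying (12) to $E^N$ and $\bar\Lambda^{KN}$, and then Borel–Cantelli, we get
$$\bar p_\xi(E^N)\le(\det E)^Ne^{o(N)}\quad\text{almost surely}.\tag{20}$$
If $j=d$, taking $E=I/2$ gives $p_\xi(\epsilon I)\le\epsilon^{d-o(1)}$ as $\epsilon\to0$.

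If $j<d$, discard all coordinates after the $(j+1)$st, which only increases masses of boxes. Take $E=|\theta_{j+1}||\bar\Lambda|^{-1}$ and $\epsilon_N=|\theta_{j+1}|^N$. By Egorov's theorem, (20) holds uniformly on a set of positive probability. Consider the times $N$ at which $S^N\xi$ lies in this set. By (13), Borel–Cantelli, (16) and (17), almost surely along these times
$$p_\xi(\epsilon_NI)\le e^{o(N)}\,\bar p_{S^N\xi}(E^N)\,p_\xi(2\Lambda^N)\le(\det E)^Ne^{-hN+o(N)}=\epsilon_N^{\,d_*-o(1)}.$$
By the ergodic theorem, the ratio of consecutive such times tends to $1$. So the bound extends to all $\epsilon\to0$. We arrive at the following theorem.

**Theorem 1** (**Ergodic sums** – conditional dimension). *Assume $0<\chi_1<\dots<\chi_d<\infty$ and (8). For every stationary ergodic process $\xi$ of entropy $h$, almost surely the law of $X$ given $\xi_{<0}$ vanishes on all Borel sets of Hausdorff dimension below $d_*$.*

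*Proof.* We have shown that the conditional law has lower local dimension at least $d_*$ at almost every point. The mass distribution principle gives the claim. ∎

### 2.4 CLuP's attractor

We return to a bounded orbit as in Lemma 3.

**Upper bound.** Suppose $J<n$, since otherwise there is nothing to prove. Sequences in $\Sigma$ have at most $e^{hN+o(N)}$ different words $s_{-N}\dots s_{-1}$. By (6), each word confines $\pi(s)$ to a box with $u$ sides of length $O(1)$ and remaining sides $O(e^{N\ell_i})$, $i>u$. Covering these boxes by cubes of side $\epsilon=e^{N\ell_{J+1}}$ takes at most
$$e^{N(\ell_1+\dots+\ell_J)+o(N)}\epsilon^{-J}=\epsilon^{-d_{KY}-o(1)}$$
cubes. Hence
$$\overline{\dim}_B\,\Omega\le d_{KY}.\tag{21}$$

**Lower bound.** Let $P$ be an ergodic measure of entropy $h$ on $\Sigma$, and let $B$ be a Borel set with $\pi_*P(B)>0$. Apply Theorem 1 with
$$\xi_l=s_{-1-l},\qquad \varphi=-\kappa\Pi_s,\qquad \Lambda=M|_{E_s}.$$
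Time reversal preserves ergodicity and entropy, and the hypotheses hold by Lemma 1(a,b). Comparing (4) with (19) gives $d_*=d_{KY}-u$.

The conditioning is on $s_{\ge0}$, which fixes $Z(s)=\Pi_u\pi(s)$. With positive probability, $\pi^{-1}B$ has positive conditional mass. So there is a set $\mathcal S\subset\Sigma$ with $P(\mathcal S)>0$ such that $B$ has a nonempty slice of dimension at least $d_{KY}-u$ above every point of $Z(\mathcal S)$.

It remains to bound the dimension of $Z(\mathcal S)$. Fix $\delta>0$. By the Shannon–McMillan–Breiman theorem, there is $\mathcal S'\subset\mathcal S$ of positive measure on which $P[s_0\dots s_{N-1}]\le Ce^{-(h-\delta)N}$ for all $N$. For $N=\lceil\log(1/\epsilon)/\ell_u\rceil$, a ball of radius $\epsilon$ in $E_u$ is covered by $O(\epsilon^ue^{hN})$ ellipsoids (7). Lemma 2 now gives
$$P\big(\mathcal S'\cap\{Z\in\text{ball}\}\big)\le C\epsilon^ue^{2\delta N}\le C'\epsilon^{u-2\delta/\ell_u}.$$
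Since $\delta$ is arbitrary, $\dim_HZ(\mathcal S)=u$. Slicing yields
$$\pi_*P(B)>0\quad\Longrightarrow\quad\dim_HB\ge d_{KY}.\tag{22}$$

The two bounds match, which gives the main result.

**Theorem 2** (**Large-scale CLuP** – strange attractor). *Fix $1\le m<n$, $x_{sol}$, $\sigma>0$, and positive parameters in (2) with $c_{q,2}>r$. Almost surely in $(A,y)$, for Lebesgue-almost every $x_0$, either $\|x_t\|$ grows exponentially, or the orbit is bounded and the following hold.*

1. *The sequence $\mathrm{sign}(x_t)$ contains $e^{hN+o(N)}$ different words of length $N$, where $h\ge(n-m)\log\rho>0$.*
2. *The set $\Omega$ of accumulation points of the iterates satisfies*
$$\dim_H\Omega=\dim_B\Omega=d_{KY}>n-m.$$
3. *Every weak limit point $\zeta$ of $\frac1T\sum_{t<T}\delta_{x_t}$ satisfies*
$$\lim_{\epsilon\to0}\frac{\log\zeta(B(x,\epsilon))}{\log\epsilon}=d_{KY}\qquad\text{for }\zeta\text{-almost every }x.$$

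*In particular, almost no orbit converges to a point or to a cycle.*

*Proof.* The dichotomy was shown in Section 2.1, and part 1 is Lemma 3. By Lemma 3 and the ergodic decomposition, (22) holds for every limit law. Taking $B=\Omega$ and using (21) gives part 2.

By (22), the lower local dimension of $\zeta=\pi_*P$ is at least $d_{KY}$ almost everywhere. Its upper local dimension is almost everywhere at most the upper box dimension of its support (see [26, Chapter 10] for both facts). With (21), this gives part 3. ∎

**Remark** (*other $\ell_1$ problems*). The regression model entered only through Lemma 1. Its proof also applies to Lebesgue-almost every symmetric $M$ and vector $b$, with $n$ in place of $m+1$ in (c). The entropy and dimension formulas therefore hold for the constant-step subgradient method on almost every $\ell_1$-penalized nonconvex quadratic.

### 2.5 Ideal ML

We next show that the bounded alternative occurs in the regime where [1] predicts ideal ML performance. Let $m=\alpha n$ and $k=\beta n$ with $0<\beta<\alpha<1$. Let the first $k$ entries of $x_{sol}$ be $\pm1/\sqrt k$ and the rest zero. We assume
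$$\lambda=\mu/\sqrt k,\qquad \max\{\eta,\ \mu,\ \sigma/\mu\}\le c_0.\tag{23}$$
Here $c_0$ is small, and all constants depend only on $\alpha,\beta$. We write $z=z_{\le k}+z_{>k}$ for the split of a vector into its parts on and off the support.

Let $w=A^T(y-A\hat x^{(iml)})/n$. Then $w_{\le k}=0$. The residual has norm at most $\sigma\|v\|$ and is independent of the last $n-k$ columns of $A$. So, with probability tending to one,
$$\|W\|\le4,\qquad\|\hat x^{(iml)}-x_{sol}\|+\|w\|\le C\sigma,\qquad\sum_jw_j^4\le C\sigma^4/n.$$
Write $w=w'+w''$, where $w'$ keeps the entries of modulus at most $\lambda/2$. The fourth-moment bound gives $\|w''\|\le C\sigma^2/\mu$.

For a unit vector $z$ with $\|z_{>k}\|_1\le\epsilon\sqrt n$, and any $\tau>0$,
$$g^Tz\le\|g_{\le k}\|+\tau\epsilon\sqrt n+\|(|g|-\tau)_+\|.$$
Choose $\tau$ large and then $\epsilon$ small. Since $\beta<\alpha$, Gordon's theorem gives $z^TWz\ge\epsilon$ for all such $z$, with probability tending to one. As $\lambda\ge\mu/\sqrt n$, it follows that
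$$z^TWz+\lambda\|z_{>k}\|_1\ge\epsilon\|z\|\min\{\|z\|,\mu\}\qquad\text{for all }z\in\mathbb R^n.\tag{24}$$

Put $e=x_t-\hat x^{(iml)}$ and $s=\mathrm{sign}(x_t)$, and let a superscript $+$ denote the next iterate. From (3) and (23),
$$e^+=e-\kappa s_{>k}-\eta We+\eta w+\eta f,\qquad f=\mu(x_t-x_{sol})-\lambda\big(s_{\le k}-\mathrm{sign}(x_{sol})\big).\tag{25}$$
A wrong sign on the support requires a coordinate error of at least $1/\sqrt k$. Hence $\|f\|\le3\mu\|x_t-x_{sol}\|$.

We measure the error outside a small box that absorbs the oscillation. Let $p$ be $e$ with its last $n-k$ entries soft-thresholded at $2\kappa$. Then $\|e-p\|\le C\eta\mu$. Set
$$z=(I-\eta W)p+\eta\psi,\qquad\psi=f+w''-W(e-p),\qquad\mathcal E=\eta\mu+\sigma\mu+\sigma^2/\mu.$$
We have $\|\psi\|\le3\mu\|p\|+C_1\mathcal E$ and $\mathcal E\le3c_0\mu$.

By (25), $e^+-z=e-p-\kappa s_{>k}+\eta w'$, which vanishes on the support. Off the support, $e_j-p_j$ has sign $s_j$ and modulus at most $2\kappa$, so $|e_j^+-z_j|\le3\kappa/2$. Thus $\|p^+\|\le\|\bar z\|$, where $\bar z$ is $z$ with its last $n-k$ entries soft-thresholded at $\kappa/2$. Since $0\preceq\eta W\preceq I$,
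$$\|\bar z\|^2+\frac\kappa2\|\bar z_{>k}\|_1=\bar z^Tz\le\frac12\bar z^T(I-\eta W)\bar z+\frac12\|p\|^2+\eta\|\bar z\|\|\psi\|.$$
Combining this with (24) gives
$$\|\bar z\|^2+\eta\|\bar z\|\big(\epsilon\min\{\|\bar z\|,\mu\}-2\|\psi\|\big)\le\|p\|^2.\tag{26}$$

Put $a_0=16C_1\mathcal E/\epsilon$. For small $c_0$ we have $a_0\le\mu\le\epsilon/48$. Suppose that $a=\max\{\|p\|,a_0\}$ is at most $\epsilon/48$. Then $2\|\psi\|\le\frac\epsilon4\min\{a,\mu\}$. If $\|\bar z\|\ge a/2$, then (26) gives
$$\|p^+\|^2\le(1-\eta\mu\epsilon/8)\,a^2.$$
If $\|\bar z\|<a/2$, the same bound is immediate.

Consequently, every orbit starting within $R=\epsilon/96$ of $x_{sol}$ eventually has $\|p\|\le a_0$, and so $\|e\|\le C\mathcal E$. If the orbit has no zero coordinates, (25) then gives
$$\|e^+-e\|\ge\kappa\sqrt{n-k}-\eta\big(4\|e\|+\|w\|+\|f\|\big)\ge\eta\mu\Big(\sqrt{(1-\beta)/\beta}-Cc_0\Big).$$

**Theorem 3** (**Large-scale CLuP** – location of the attractor). *There are $c_0,R,C>0$, depending only on $\alpha,\beta$, such that under (23) the following holds with probability tending to one. Every orbit starting within $R$ of $x_{sol}$ is bounded. For almost every such start, parts 1–3 of Theorem 2 hold and*
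$$\frac{\eta\mu}{C}\le\mathrm{diam}\,\Omega\le2\max_{x\in\Omega}\|x-\hat x^{(iml)}\|\le C\Big(\eta\mu+\sigma\mu+\frac{\sigma^2}{\mu}\Big).$$

*Proof.* The eventual bound on $\|e\|$ gives boundedness and the last inequality, so Theorem 2 applies. The bound on $\|e^+-e\|$ gives the first inequality when $c_0$ is small. ∎

The limiting tuning in [1, Section 2.6.2] is $\hat c_{\ell_1}=1/\sqrt k$, $\hat c_2=1$, $r=\sigma\sqrt{m-k}$ and $\hat\gamma_1=\gamma/\sqrt n$, with first $\sigma\to0$ and then $\gamma\to0$. Writing $c_{q,2}=q\sqrt n$, it corresponds to
$$\mu=\frac{\sigma\sqrt{\alpha-\beta}}{\gamma},\qquad\eta=\frac{\gamma}{q-\sigma\sqrt{\alpha-\beta}},$$
so (23) holds. In this limit, both the diameter of the attractor and its largest deviation from $\hat x^{(iml)}$ are of order $\sigma/q$. The iterates thus reproduce the ideal ML estimate up to $o(\sigma)$ exactly when $q\to\infty$.

The radius $R$ does not depend on $\sigma$. Above the $\ell_1$ phase transition and at low noise, a LASSO estimate therefore provides a start within this radius [1, Theorem 1].

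### 2.6 Numerical results

Formula (4) can be rewritten as
$$d_{KY}=\min_{\tau\ge0}\sum_i(1+\tau\ell_i)_+.$$
The minimum is attained at $\tau=1/|\ell_{J+1}|$, or at $\tau=0$ if $J=n$. For $m=\alpha n$, the spectrum of $W$ converges to the Marchenko–Pastur law
$$\mathrm{MP}(dz)=(1-\alpha)\delta_0+\frac{\sqrt{(z_+-z)(z-z_-)}}{2\pi z}\mathbf 1_{[z_-,z_+]}(z)\,dz,\qquad z_\pm=(1\pm\sqrt\alpha)^2.$$
For fixed $\rho$ and $\eta$ we obtain, in probability,
$$\frac hn\to\int\big(\log|\rho-\eta z|\big)_+\mathrm{MP}(dz),\qquad\frac{d_{KY}}n\to\min_{\tau\ge0}\int\big(1+\tau\log|\rho-\eta z|\big)_+\mathrm{MP}(dz).\tag{27}$$
Indeed, the atom at zero keeps the minimizing $\tau$ bounded. Truncating the logarithm from below changes the normalized sum by at most the fraction of eigenvalues near $\rho/\eta$, so the convergence is uniform for bounded $\tau$.

The table evaluates (27) at the parameters of [1, Table 3], with $\alpha=0.5$ and the initial value $c_{q,2}=7\sqrt n$ used there. The entries come from the formula, not from simulation.

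| $1/\sigma$ | $\rho$ | $\eta$ | $h/n$ | $d_{KY}/n$ |
|---|---|---|---|---|
| 8 | 1.00805 | 0.411 | 0.0040 | 0.564 |
| 10 | 1.00643 | 0.417 | 0.0032 | 0.553 |
| 15 | 1.00428 | 0.426 | 0.0021 | 0.538 |

At $n=2000$ and $1/\sigma=10$, this corresponds to about nine bits of entropy per iteration and a dimension of about $1100$.

The experiments in [1] allow $c_{q,2}$ to be increased. Large values do not make the dimension small. As $c_{q,2}\to\infty$, $\mu$ stays fixed and $\ell_i/\eta\to\mu-z_i$, where $z_1\le\dots\le z_n$ are the eigenvalues of $W$. The dimension tends to $\min_{\tau\ge0}\sum_i(1+\tau(\mu-z_i))_+$, which is about $0.554n$ for the middle row.

## 3 Conclusion

For almost all data and starting points, a bounded run of large-scale CLuP has entropy $h$ and accumulates on a set of dimension $d_{KY}$. Both numbers are read off from the singular values of the design. In the ideal ML regime, this set is tightly concentrated around the oracle estimate, which reconciles the lack of convergence with good statistical accuracy.

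The results have three limits. The parameters in (2) are held fixed, at least from some iteration on. The start is Lebesgue-typical, so a binary or LASSO start is covered after an arbitrarily small Gaussian perturbation. Boundedness is proved under (23), whereas for the parameters in the table it is supported only by the experiments of [1]. Finding all parameters with bounded orbits, and deciding whether the limit law is unique, remain open.

## References

1. M. Stojnic. Sparse linear regression – CLuP achieves the ideal exact ML. arXiv:2011.11550.
2. M. Stojnic. Algorithmic random duality theory – large scale CLuP. arXiv:2011.11516.
3. J. Bolte, E. Pauwels, R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098.
4. C. Josz, L. Lai. Lyapunov stability of the subgradient method with constant step size. *Math. Program.*, 2023.
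5. A. Mazumdar, P. Mukherjee. On the role of normalization in binary iterative hard thresholding for 1-bit compressed sensing. arXiv:2607.15530.
6. S. Liang, G. Montúfar. Gradient descent with large step sizes: chaos and fractal convergence region. arXiv:2509.25351.
7. I. Daubechies, R. DeVore, C. S. Güntürk, V. Vaishampayan. A/D conversion with imperfect quantizers. *IEEE Trans. Inform. Theory*, 2006.
8. J. Kaplan, J. Yorke. Chaotic behavior of multidimensional difference equations. *Lecture Notes in Math.* 730, 1979.
9. L.-S. Young. Dimension, entropy and Lyapunov exponents. *Ergodic Theory Dynam. Systems*, 1982.
10. F. Ledrappier, L.-S. Young. Dimension formula for random transformations. *Comm. Math. Phys.*, 1988.
11. J. Schmeling, S. Troubetzkoy. Dimension and invertibility of hyperbolic endomorphisms with singularities. *Ergodic Theory Dynam. Systems*, 1998.
12. J. Kaplan, J. Mallet-Paret, J. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory Dynam. Systems*, 1984.
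13. D. Galli, E. Passaglia, A. Ulliana. Geometric properties of higher dimensional solenoidal attractors. arXiv:2607.27089.
14. J. Alexander, J. Yorke. Fat baker's transformations. *Ergodic Theory Dynam. Systems*, 1984.
15. M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.*, 2014.
16. T. Jordan, A. Rapaport. Dimension of ergodic measures projected onto self-similar sets with overlaps. arXiv:1908.00271.
17. A. Rapaport. Dimension of diagonal self-affine sets and measures via non-conformal partitions. arXiv:2309.03985.
18. Z. Feng. Dimension of diagonal self-affine measures with exponentially separated projections. arXiv:2501.17378.
19. A. Rapaport. The exact overlaps conjecture for diagonal self-affine sets. arXiv:2612.02048.
20. M. Hochman. Geometric rigidity of times-$m$ invariant measures. arXiv:1008.3548.
21. E. Lindenstrauss. Invariant measures and arithmetic quantum unique ergodicity. *Ann. of Math.*, 2006.
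22. Y. Benoist, J.-F. Quint. Mesures stationnaires et fermés invariants des espaces homogènes. *Ann. of Math.*, 2011.
23. H. Federer. *Geometric Measure Theory*. Springer, 1969.
24. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.
25. J. Buzzi. Intrinsic ergodicity of affine maps in $[0,1]^d$. *Monatsh. Math.*, 1997.
26. K. Falconer. *Techniques in Fractal Geometry*. Wiley, 1997.
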